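\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\bm 1}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bet}{\bm\eta}
\newcommand{\pB}{p_{\mathrm B}}

\begin{document}

\title{Where a Quantized Consensus Estimator Stops: Sandpiles, Staggered Thresholds, and High-Resolution Error Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consensus-plus-innovations estimator with deterministic quantizers can have many equilibria, and worst-case analysis only confines it to a box around the lossless solution.
We ask where in this box it stops.
We consider a scalar state, $N$ agents with one Gaussian measurement each, and a fixed connected network with constant delays.
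The quantizers are uniform and do not overload, and their spacing $\Delta$ is small compared with the total innovation gain $\beta$.
Unless the network satisfies an explicit matching condition, we prove that the estimator converges to its greatest or least equilibrium with probability tending to one, and we determine the limit law of its communication error.
With one shared quantizer, this law comes from a recurrent abelian sandpile, and as $\beta\to0$ it is given by the Tutte polynomial of the network.
We bound the mean lag of the estimator from below for all link resolutions and offsets.
At equal resolutions, staggering the thresholds of each sender attains this bound at every agent.
As $\beta\to0$, staggering divides the root-mean-square communication error by at least $\sqrt{(N-1)(3N-2)/(N+2)}$.
Finally, with a shared quantizer and the best $\beta$, the mean-square error exceeds that of centralized fusion by $(C+o(1))\Delta$, with an explicit $C>0$, in unmatched networks.
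In matched networks, the excess is $O(\Delta^2\log^2(1/\Delta))$.
\end{abstract}

\section{Introduction}
Networks of sensing agents often estimate a common state without a fusion center.
In the consensus-plus-innovations structure~\cite{kar2012}, every agent moves its estimate toward the values reported by its neighbors and toward its own measurement.
Over digital links, these reports arrive late and rounded.

Barzegaran and Jafarkhani~\cite{source} studied this estimator with constant gains, a single measurement snapshot, and deterministic quantizers.
They derived a delay-independent bound on its steady-state error and used it to configure the network.
They also found that the bound orders configurations poorly, attributed this to partial cancellation of the quantization errors, and left the analysis of that cancellation open.
Behind any such bound lies a more basic question.
The quantized recursion can have many equilibria.
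\emph{Does it converge, and if so, which equilibrium does it select?}

Deterministically quantized consensus has mostly been analyzed through worst-case bounds or a postulated noise model~\cite{nedic,frasca}.
For an average-preserving scheme, El Chamie, Liu, and Ba\c{s}ar~\cite{elchamie} proved that the agents reach quantized consensus or enter a cycle.
The closest dynamics is that of Ceragioli and Frasca~\cite{ceragioli}, in which only the states of the neighbors are quantized.
In continuous time, without innovations or delays, they obtained a tight worst-case estimate and proved convergence on complete and complete bipartite graphs.
Dithering~\cite{kar2010} and dynamic encoding~\cite{li} control the quantization error by changing the algorithm.
To our knowledge, neither the selected equilibrium nor the distribution of the error was known for the recursion in~\cite{source}.
Table~\ref{tab:related} summarizes the comparison.

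Our answer draws on statistical physics.
Pinned charge-density waves obey a no-passing rule and are related to sandpiles~\cite{narayan}, and their threshold states are explicit in a one-dimensional model~\cite{kaspar}.
Levine~\cite{levine} showed that the total mass at threshold of a sandpile started far below threshold is governed by the Tutte polynomial.
The burning test and its bijection with spanning trees~\cite{dhar,majumdar}, their continuous-height versions~\cite{gabrielov,jarai}, the formulas for the heights~\cite{priezzhev,merino,kassel}, and the forest structure of rotor-routers~\cite{rotor} are all known.
We claim no novelty for these tools and include short proofs of the versions that we need.

\begin{table}[t]
\centering
\caption{Steady-State Results for Deterministic Quantization}
\label{tab:related}
\begin{tabular}{lllll}
\toprule
Approach & Innovations, delays & Convergence & Error & Resolution\\
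\midrule
Average-preserving~\cite{elchamie} & No & Consensus or cycle & Upper bound & Any\\
Quantized neighbors~\cite{ceragioli} & No & Two graph families & Tight worst case & Any\\
Network configuration~\cite{source} & Yes & To a box & Upper bound & Any\\
This work (unmatched networks) & Yes & To an identified point & Limit law & High\\
\bottomrule
\end{tabular}
\end{table}

For the scalar Gaussian model of Section~\ref{sec:problem} on a fixed network, our contributions are the following.
\begin{itemize}
\item At high resolution, an unmatched network selects an extreme equilibrium according to the sign of one linear function of the measurements. This gives the limit law of the error for arbitrary link resolutions and offsets (Theorem~\ref{thm:select}).
\item For a shared quantizer, the law is identified with that of a sandpile. For small innovation gains, the mean absolute error equals the worst-case bound times the looping rate of the graph, to leading order (Theorem~\ref{thm:shared}).
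\item The mean lag is bounded from below for all resolutions and offsets. At equal resolutions, a local choice of offsets minimizes it at all agents simultaneously (Theorem~\ref{thm:stagger}).
\item For a shared quantizer in an unmatched network, the gain that minimizes the true mean-square error is found to leading order as $\Delta\to0$. Matched networks achieve a smaller order of excess error (Theorem~\ref{thm:gain}).
\end{itemize}

Section~\ref{sec:problem} states the model, and Section~\ref{sec:framework} derives the limit law.
Section~\ref{sec:design} designs the offsets and the gain.
Section~\ref{sec:eval} evaluates the formulas, Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\emph{Notation:} Bold letters are vectors, $\one$ is the all-ones vector, and $\bm e_n$ is a coordinate vector.
Inequalities and absolute values of vectors are entrywise, and $\|\cdot\|$ is the maximum norm.
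We write $m\sim n$ for neighbors, $d_n(\mathcal S)$ for the number of neighbors of $n$ in $\mathcal S$, and $\Rightarrow$ for convergence in law.
The variables $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$.

\section{Problem Statement}\label{sec:problem}
Let $\mathcal G$ be a connected undirected graph on $N\ge3$ agents, with link set $\mathcal E$, degrees $d_n$, adjacency matrix $A$, and Laplacian $L$.
Agent~$n$ measures $y_n=p^\star+v_n$, where $p^\star\in\mathbb R$ and the $v_n$ are independent centered Gaussian variables with variances $\sigma_n^2>0$.
Let $w_n=\sigma_n^{-2}/\sum_m\sigma_m^{-2}$.
The best linear unbiased estimate is $\pB=\bm w^\top\bm y$, and its variance is $\epsilon_{\mathrm B}^2$.

The consensus gain is $\alpha>0$.
The innovation gains are $\beta_n=\beta w_n$, so $\beta$ is their sum.
With $\mu_n=\alpha d_n+\beta_n$, the estimator of~\cite{source} is
\begin{equation}
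\hat p_n[k+1]=(1-\mu_n)\hat p_n[k]+\alpha\Delta\sum_{m\sim n}Q_{nm}\Big(\frac{\hat p_m[k-\tau_{nm}]}{\Delta}\Big)+\beta_ny_n,
\label{eq:est}
\end{equation}
with $\hat{\bm p}[k]=\bm y$ for $k\le0$.
The message from $m$ to $n$ has a constant integer delay $\tau_{nm}\ge0$ and uses the uniform quantizer
\begin{equation}
Q_{nm}(t)=\theta_{nm}+\delta_{nm}\Big(\Big\lfloor\frac{t-\theta_{nm}}{\delta_{nm}}\Big\rfloor+\frac12\Big),\qquad \delta_{nm}\in\{1,\tfrac12,\tfrac14,\ldots\}.
\end{equation}
Its physical spacing is $\delta_{nm}\Delta$, and $\theta_{nm}$ is an offset.
As in the simulations of~\cite{source}, the range is unlimited.
The quantizer is \emph{shared} if $\delta_{nm}=1$ and $\theta_{nm}=0$ on all links.

\begin{assumption}[Admissible gains]\label{ass}
The gain satisfies $0<\beta\le\bar\beta$, where $\alpha d_n+\bar\beta w_n\le1$ for all $n$, with strict inequality for at least one $n$.
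\end{assumption}

Assumption~\ref{ass} holds throughout.
Only $\Delta$ and $\beta$ vary, and implied constants may depend on all other parameters.

Let $B=\mathrm{diag}(\beta_n)$, $M=B+\alpha L$, $G=M^{-1}$, and $H=GB$.
Since $M$ is an irreducible nonsingular M-matrix, $G$ is positive.
Moreover, $H\one=\one$ and $\bm w^\top H=\bm w^\top$.
Without quantization, \eqref{eq:est} converges to $\bm p^\circ=H\bm y$.
For the \emph{communication error} $\bm x[k]=\hat{\bm p}[k]-\bm p^\circ$, Lemma~2 of~\cite{source} gives
\begin{equation}
\limsup_{k\to\infty}|\bm x[k]|\le\bar{\bm x}:=G\bm q,\qquad q_n=\frac{\alpha\Delta}{2}\sum_{m\sim n}\delta_{nm}.
\label{eq:wc}
\end{equation}
This bound has order $\Delta/\beta$.
We call a sequence of pairs $(\Delta,\beta)$ a \emph{high-resolution sequence} if $\Delta/\beta\to0$ and $\beta\to\beta_*\in[0,\bar\beta]$.
Our objectives are the law of $\bm x[k]$ for large $k$ along such sequences and the best value of the excess error
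\begin{equation}
V(\beta,\Delta)=\max_n\limsup_{k\to\infty}\E(\hat p_n[k]-p^\star)^2-\epsilon_{\mathrm B}^2.
\end{equation}

\section{Equilibrium Framework}\label{sec:framework}
We measure the estimates in units of $\Delta$, setting $\bxi=\hat{\bm p}/\Delta$ and $\bet=\bm p^\circ/\Delta$. Define
\[
\Phi_n(\bxi)=\mu_n\xi_n-\alpha\sum_{m\sim n}Q_{nm}(\xi_m),\qquad
f_n(\bxi)=\sum_{m\sim n}\big(Q_{nm}(\xi_m)-\xi_m\big).
\]
Then $\bxi$ is an equilibrium of~\eqref{eq:est} if and only if
\begin{equation}
\Phi(\bxi)=M\bet,\qquad\text{or equivalently,}\qquad \bxi-\bet=\alpha G\bm f(\bxi).
\label{eq:eq}
\end{equation}
The \emph{window} at time $k$ is the vector of values $\xi_m[k-j]$ with $0\le j\le\max_{n\sim m}\tau_{nm}$.
It is the state of the delayed recursion, and we compare it with vectors in $\mathbb R^N$ agent by agent.

\begin{lemma}[Extreme equilibria]\label{lem:ext}
The following statements hold.
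\begin{itemize}
\item[(a)] For every $\bet$, there are a least equilibrium $\bxi^-(\bet)$ and a greatest equilibrium $\bxi^+(\bet)$. If $\Phi(\bxi)\le M\bet$, then $\bxi\le\bxi^+$. If $\Phi(\bxi)\ge M\bet$, then $\bxi\ge\bxi^-$. The functions $\bxi^\pm(\bet)-\bet$ are $\mathbb Z^N$-periodic.
\item[(b)] For almost every $\bet$, a trajectory whose window is at least $\bxi^+$ at some time converges to $\bxi^+$. One whose window is at most $\bxi^-$ at some time converges to $\bxi^-$.
\item[(c)] Let $\bet$ be uniform on $[0,1)^N$. Then $\bxi^-(\bet)$ modulo $\mathbb Z^N$ is uniform on the set $\mathcal R$ of those $\bxi\in[0,1)^N$ that are the least solution of $\Phi(\cdot)=\Phi(\bxi)$.
\end{itemize}
\end{lemma}

With $\bet$ uniform on $[0,1)^N$ and independent of $\bm y$, define
\begin{equation}
\bm Z^\pm=\frac\beta\alpha\big(\bxi^\pm(\bet)-\bet\big)=\beta G\bm f(\bxi^\pm),\qquad
\bm\Lambda=\tfrac12\,\E\big[\bxi^+(\bet)-\bxi^-(\bet)\big].
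\label{eq:Z}
\end{equation}
These quantities depend on neither $\Delta$ nor the delays, and $\bm Z^\pm$ is bounded uniformly in $\beta$.

The delays determine which extreme is reached.
Let $P_\beta$ be the matrix that updates the window of the linear recursion
\begin{equation}
x_n[k+1]=(1-\mu_n)x_n[k]+\alpha\sum_{m\sim n}x_m[k-\tau_{nm}].
\label{eq:lin}
\end{equation}
For $0\le\beta\le\bar\beta$, this matrix is nonnegative and irreducible and has a positive diagonal entry.
It is therefore primitive.
Let $(\ell_{m,j})$ be its left Perron vector with unit sum, and set
\begin{equation}
\nu_m(\beta)=\sum_j\ell_{m,j},\qquad g_\beta(\bm y)=\bm\nu(\beta)^\top(I-H)\bm y,
\end{equation}
where $H=\one\bm w^\top$ for $\beta=0$.
The network is \emph{matched at $\beta$} if $\bm\nu(\beta)=\bm w$.
Since $\bm w$ is the only stationary distribution of $H$, this holds exactly when $g_\beta\equiv0$.
Otherwise, $g_\beta(\bm y)$ is a nondegenerate centered Gaussian variable.

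For $\beta=0$, substitution shows that the Perron vector is proportional to $\ell_{m,0}=1$ and $\ell_{m,j}=\alpha|\{n\sim m:\tau_{nm}\ge j\}|$ for $j\ge1$.
Therefore, the network is matched at $0$ if and only if
\begin{equation}
\sigma_m^2\Big(1+\alpha\sum_{n\sim m}\tau_{nm}\Big)\quad\text{does not depend on }m.
\label{eq:match}
\end{equation}
The Perron root is simple, so $\bm\nu$ is analytic on $[0,\bar\beta]$.
Hence, if~\eqref{eq:match} fails, the network is unmatched at all but finitely many gains.

\begin{theorem}[Selection and limit law]\label{thm:select}
Consider a high-resolution sequence such that the network is unmatched at $\beta_*$, and let $s\in\{+1,-1\}$ be the sign of $g_{\beta_*}(\bm y)$.
\begin{itemize}
\item[(a)] With probability tending to one, $\hat{\bm p}[k]$ converges to $\Delta\bxi^{s}(\bm p^\circ/\Delta)$ as $k\to\infty$.
\item[(b)] For every Borel function $\psi$ and continuous function $\varphi$, both of polynomial growth,
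\[
\limsup_{k\to\infty}\Big|\E\Big[\psi(\bm y)\,\varphi\Big(\frac{\beta\bm x[k]}{\alpha\Delta}\Big)\Big]-\E\big[\psi(\bm y)\,\varphi(\bm Z^{s})\big]\Big|\longrightarrow0.
\]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:select} has a simple mechanism.
The slowest mode of~\eqref{eq:lin} has one sign, so all agents approach $\bm p^\circ$ from the same side.
They then stop at the first equilibrium that they meet.
Limit cycles and intermediate equilibria have vanishing probability.
For a fixed unmatched gain, Statement~(b) gives $\E[s\,x_n[k]]=\Lambda_n\Delta+o(\Delta)$ in steady state.
We call $\Lambda_n$ the \emph{mean lag}, because it measures how far Agent~$n$ stops short of its target.

\subsection{Sandpile Interpretation}
A vector $\bm h\in\prod_n[0,\mu_n)$ is \emph{recurrent} if there is no nonempty set $\mathcal S$ such that
\begin{equation}
h_n<\alpha d_n(\mathcal S)\quad\text{for all }n\in\mathcal S.
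\label{eq:forb}
\end{equation}
These vectors are the recurrent states of the continuous-height sandpile with toppling matrix $M$~\cite{gabrielov,jarai}.

In a \emph{rooted forest}, each agent either is a root or points to one neighbor, and the arrows contain no directed cycle.
Let $\mathcal F$ be the random rooted forest with weight $\alpha$ for each arrow and $\beta_n$ for each root $n$.
By the matrix-tree theorem, the total weight is $\det M$.
Differentiating with respect to $\beta_n$ gives
\begin{equation}
\Prob(n\text{ is a root of }\mathcal F)=\beta_nG_{nn}.
\label{eq:root}
\end{equation}
Finally, the Tutte polynomial satisfies $T_{\mathcal G}(1,z)=\sum_{\mathcal C}(z-1)^{|\mathcal C|-N+1}$, where $\mathcal C$ runs over the link sets of connected spanning subgraphs.

\begin{theorem}[Shared quantizer]\label{thm:shared}
For a shared quantizer, the following statements hold.
\begin{itemize}
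\item[(a)] Both $\bm Z^+$ and $-\bm Z^-$ have the law of $\beta GA(\bm t-\frac12\one)$, where $t_n=h_n/\mu_n$ and $\bm h$ is uniform on the recurrent vectors.
\item[(b)] The mean lag is $\bm\Lambda=\frac\alpha2GA\bm\rho$, where
\[
\rho_m=\frac{\alpha}{\mu_m}\sum_{j\sim m}\Prob(\text{the path of }\mathcal F\text{ from }j\text{ to its root contains }m).
\]
\item[(c)] As $\beta\to0$, $\pm\bm Z^\pm\Rightarrow Y\one$, where $X$ is independent of the $U_i$ and
\begin{equation}
Y=X+\sum_{i=1}^{N-1}U_i,\qquad \E z^X=\frac{T_{\mathcal G}(1,z)}{T_{\mathcal G}(1,1)}.
\label{eq:Yshared}
\end{equation}
\end{itemize}
\end{theorem}

Theorem~\ref{thm:shared} measures the cancellation exactly.
The bound~\eqref{eq:wc} reads $\bar{\bm x}/\Delta=\frac\alpha2GA\one$, so Agent~$m$ contributes the fraction $\rho_m$ of its worst case to the mean lag.

For small $\beta$, the bound is asymptotic to $|\mathcal E|\,\alpha\Delta/\beta$.
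Under the hypotheses of Theorem~\ref{thm:select} with $\beta_*=0$, the mean absolute error is asymptotic to $\E Y\,\alpha\Delta/\beta$.
Let $T_0$ and $T_1$ count the connected spanning subgraphs with $N-1$ and $N$ links.
Then
\begin{equation}
\E Y=\frac{N-1}{2}+\frac{T_1}{T_0}=\frac{N-1}{2}+\E\sum_{e\notin\mathcal T}\frac1{|\mathcal C_e|},
\label{eq:EY}
\end{equation}
where $\mathcal T$ is a uniform spanning tree and $\mathcal C_e$ is the cycle that $e$ closes.
The second equality holds because a connected spanning subgraph with one cycle, of length $j$, arises from exactly $j$ pairs $(\mathcal T,e)$.
The ratio $\E Y/|\mathcal E|$ is the looping rate of loop-erased random walk on $\mathcal G$~\cite{kassel}.
The bound charges one unit for every link.
In contrast, \eqref{eq:EY} charges one half for a tree link and the inverse cycle length for any other link.

\section{Quantizer and Gain Design}\label{sec:design}
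\subsection{Effect of the Offsets}
With a shared quantizer, all messages of an agent jump together, and this can start an avalanche.
The offsets can separate the jumps.
We call the quantizers \emph{staggered} if all $\delta_{nm}=1$ and each sender $m$ assigns the offsets $0,1/d_m,\ldots,(d_m-1)/d_m$ to its outgoing links in some order.
Staggered quantizers are familiar from multiple-description coding~\cite{vaishampayan}, where one decoder combines several descriptions.
Here, each neighbor receives only one.

\begin{theorem}[Minimum lag]\label{thm:stagger}
The following statements hold.
\begin{itemize}
\item[(a)] For all resolutions, offsets, and admissible gains, with $\delta_n=\min_{m\sim n}\delta_{nm}$,
\begin{equation}
\Lambda_n\ge\frac{\alpha\delta_n}{2}\Big(G_{nn}-\frac1{\mu_n}\Big).
\label{eq:lower}
\end{equation}
\item[(b)] Staggered quantizers attain equality in~\eqref{eq:lower} for every $n$ and every admissible $\beta$.
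\item[(c)] For staggered quantizers, as $\beta\to0$, $\pm\bm Z^\pm\Rightarrow Y\one$, where
\begin{equation}
Y=\frac12+\sum_{i=1}^{N-1}\Big(U_i-\frac12\Big).
\label{eq:Ystag}
\end{equation}
\end{itemize}
\end{theorem}

Since $G_{nn}\ge1/(\one^\top M\one)=1/\beta$, no fixed choice of offsets or relative resolutions removes the $\Delta/\beta$ error of an unmatched network.
However, the offsets change its size considerably.
The law~\eqref{eq:Ystag} does not depend on the topology and has $\E Y^2=(N+2)/12$.
Since $X\ge0$, the law~\eqref{eq:Yshared} has $\E Y^2\ge(N-1)(3N-2)/12$, with equality on trees.
Staggering needs only the degree of the sender and adds no messages on the unicast links of~\cite{source}.
Note that the optimality statement concerns the mean lag, not the mean-square error.

\subsection{Effect of the Innovation Gain}
Let $\bm\zeta$ be the solution of $[L\bm\zeta]_n=w_n(y_n-\pB)$ with $\bm w^\top\bm\zeta=0$.
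It describes the lossless disagreement to first order in $\beta/\alpha$.
Suppose that~\eqref{eq:match} fails, and let $s$ be the sign of $g_0=(\bm\nu(0)-\bm w)^\top\bm y$.
Define
\begin{equation}
\Psi(\gamma)=\max_n\big\{\gamma\,\E\zeta_n^2+2\,\E[s\zeta_n]\,\E Y\big\}+\frac{\E Y^2}{\gamma},\qquad\gamma>0,
\end{equation}
with $Y$ from~\eqref{eq:Yshared} or~\eqref{eq:Ystag}, according to the quantizers.
The coefficients are explicit, since $\E[s\zeta_n]=\sqrt{2/\pi}\,\E[g_0\zeta_n]/(\E g_0^2)^{1/2}$.

\begin{theorem}[Optimal gain]\label{thm:gain}
The following statements hold.
\begin{itemize}
\item[(a)] Suppose that~\eqref{eq:match} fails and that the quantizers are shared or staggered. If $\beta\to0$ and $\Delta/\beta\to0$, then
\[
V(\beta,\Delta)=(1+o(1))\,\Delta\,\Psi\Big(\frac{\beta^2}{\alpha^2\Delta}\Big).
\]
The function $\Psi$ has a unique minimizer $\gamma_*$, and $\Psi(\gamma_*)>0$.
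\item[(b)] Suppose that~\eqref{eq:match} fails and that the quantizer is shared. As $\Delta\to0$,
\[
\inf_{0<\beta\le\bar\beta}V(\beta,\Delta)=\big(\Psi(\gamma_*)+o(1)\big)\Delta.
\]
Gains attain this infimum up to $o(\Delta)$ if and only if $\beta=(1+o(1))\,\alpha\sqrt{\gamma_*\Delta}$.
\item[(c)] Suppose that~\eqref{eq:match} holds and that the quantizer is shared. Then $V(\Delta^2,\Delta)=O(\Delta^2\log^2(1/\Delta))$ as $\Delta\to0$.
\end{itemize}
\end{theorem}

Proposition~2 of~\cite{source} shows that the error bound is minimized at some positive gain.
Statement~(b) locates the optimum of the error itself.
Statements~(b) and~(c) also show that delays affect the steady state, although they do not enter~\eqref{eq:wc}.
Identical sensors without delays satisfy~\eqref{eq:match}.
Delaying a single link by one step breaks this condition and raises the optimal excess error from $O(\Delta^2\log^2(1/\Delta))$ to order $\Delta$.

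\section{Numerical Evaluation}\label{sec:eval}
Table~\ref{tab:eval} evaluates the small-gain formulas for $N=12$, the main network size in~\cite{source}.
The entries are limit values, not simulation results.
For the complete graph, we used the classical count $T_1/T_0=\frac N2\sum_{j=3}^N N!/((N-j)!\,N^j)$.

\begin{table}[h]
\centering
\caption{Limits in Units of $\alpha\Delta/\beta$ for Unmatched Networks With $N=12$}
\label{tab:eval}
\begin{tabular}{lccc}
\toprule
Graph & Bound~\eqref{eq:wc} & $\E Y$, shared & $\E Y$, staggered\\
\midrule
Line & $11$ & $5.50$ & $0.50$\\
Ring & $12$ & $5.58$ & $0.50$\\
Complete & $66$ & $18.22$ & $0.50$\\
\bottomrule
\end{tabular}
\end{table}

Closing the line into a ring raises the bound by one unit, but raises the mean error of the shared quantizer by only $1/12$.
On the line, staggering lowers the root-mean-square communication error from $5.58$ to $1.08$.
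With a shared quantizer, the ratio of the mean error to the bound is $1/2$ on every tree.
Its limiting value for the square lattice is the known looping rate $5/16$; see~\cite{kassel} and the references therein.

\section{Conclusion}\label{sec:conclusion}
At high resolution, the quantized estimator on an unmatched network stops at an extreme equilibrium with probability tending to one.
This yields its error law, the offsets that minimize its mean lag at equal resolutions, and its best innovation gain under a shared quantizer.
The approximation is proved for a fixed network and is not claimed to be uniform in $N$.
It does not cover coarse links such as the two-bit configurations of~\cite{source}.
The limit law in matched networks and closed forms for unequal resolutions remain open.

\appendix

\subsection*{Preliminary Estimates}
Let $W=\mathrm{diag}(\bm w)$.
The matrix $\tilde L=W^{-1/2}LW^{-1/2}$ has a simple zero eigenvalue with unit eigenvector $W^{1/2}\one$.
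Let $\Gamma=W^{-1/2}\tilde L^{\dagger}W^{-1/2}$, where $\dagger$ denotes the pseudoinverse.
Then $\bm\zeta=\Gamma W\bm v$, and diagonalizing $\tilde L$ gives
\begin{equation}
G=\frac{\one\one^\top}{\beta}+\frac{\Gamma}{\alpha}+O(\beta),\qquad
\bm p^\circ=\pB\one+\frac\beta\alpha\bm\zeta+O(\beta^2\|\bm v\|).
\label{eq:exp}
\end{equation}
In particular, $H$ is continuous on $[0,\bar\beta]$.

Let $\bm x^{\mathrm{lin}}$ solve~\eqref{eq:lin} with the constant history $(I-H)\bm y$.
The error $\bm x$ solves the same recursion with an added term of size at most $q_n$.
Since the coefficients are nonnegative and $M\bar{\bm x}=\bm q$, induction gives
\begin{equation}
|\bm x[k]-\bm x^{\mathrm{lin}}[k]|\le\bar{\bm x},\qquad \|\bm x^{\mathrm{lin}}[k]\|\le2\|\bm v\|\qquad\text{for all }k.
\label{eq:track}
\end{equation}

We also use a standard averaging estimate from high-resolution quantization theory (cf.~\cite{gray}).
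Let $\omega\in L^1(\mathbb R^d)$, let $\phi$ be bounded, Borel, and $\mathbb Z^d$-periodic, and let $J$ be an invertible matrix.
Then
\begin{equation}
\Big|\int\omega(\bm y)\phi(J\bm y)\,d\bm y-\int\omega\int_{[0,1]^d}\phi\Big|
\le\sup|\phi|\sup_{\bm t\in[0,1]^d}\|\omega(\cdot+J^{-1}\bm t)-\omega\|_{L^1}.
\label{eq:avg}
\end{equation}
Indeed, the first integral equals $\int\omega(\bm y+J^{-1}\bm t)\phi(J\bm y+\bm t)\,d\bm y$ for every $\bm t$.
Replacing the shifted $\omega$ by $\omega$ and averaging over $\bm t$ proves~\eqref{eq:avg}.

\subsection*{Proof of Lemma~\ref{lem:ext}}
(a) Put $\bm u=M\bet$.
The equilibria are the fixed points of the nondecreasing map with components $(u_n+\alpha\sum_{m\sim n}Q_{nm}(\xi_m))/\mu_n$.
Since $\mu_n>\alpha d_n$, this map preserves $[-R,R]^N$ for all large $R$.
By Tarski's theorem~\cite{tarski}, it has a greatest fixed point in this box, which dominates every point of the box lying below its own image.
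The dual statement holds for the least fixed point.
By~\eqref{eq:eq}, all equilibria satisfy $|\bxi-\bet|\le\bar{\bm x}/\Delta$, so the extremes do not depend on large $R$.
Periodicity follows from $\Phi(\bxi+\bm z)=\Phi(\bxi)+M\bm z$ for $\bm z\in\mathbb Z^N$.

Every equilibrium has the form $\xi_n=(u_n+\alpha c_n)/\mu_n$, with $\bm c$ in a fixed countable set.
In particular, $\bxi^\pm$ are Borel functions.

(b) The recursion preserves order.
Thus a trajectory whose window is at least $\bxi^+$ remains at least $\bxi^+$.
It is bounded, because~\eqref{eq:lin} is stable and the quantization errors are bounded.
Let $\bar\bxi$ be its entrywise upper limit.
The quantizers are nondecreasing and right-continuous, so taking upper limits in~\eqref{eq:est} gives $\Phi(\bar\bxi)\le\bm u$.
By (a), $\bar\bxi\le\bxi^+$, which proves convergence.

Next, let $\Phi'$ be defined with the left-continuous versions of the quantizers.
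Statement~(a) also holds for $\Phi'$, and the lower limit $\underline\bxi$ of a trajectory satisfies $\Phi'(\underline\bxi)\ge\bm u$.
For almost every $\bm u$, none of the countably many numbers $(u_n+\alpha c_n)/\mu_n$ is a threshold.
Then $\Phi$ and $\Phi'$ have the same equilibria, so $\underline\bxi\ge\bxi^-$.
Together with order preservation, this proves the second claim.

The same observation gives a \emph{reflection rule}.
For almost every $\bet$, the vector $-\bxi^+(\bet)$ is the least equilibrium at $-\bet$ of the system with offsets $-\theta_{nm}$.

(c) The map $G\Phi$ commutes with integer translations.
Modulo $\mathbb Z^N$, its restriction to $\mathcal R$ is a bijection onto the torus, with inverse $\bxi^-$.
It is piecewise affine with the constant Jacobian $\prod_n\mu_n/\det M$.
Its inverse therefore maps the uniform law to the uniform law on $\mathcal R$. \hfill$\blacksquare$

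\subsection*{Proof of Theorem~\ref{thm:select}}
(a) Since $H$ is invertible for $\beta>0$, almost every $\bm y$ avoids the exceptional sets of Lemma~\ref{lem:ext}(b) for all terms of the sequence.
Fix such a $\bm y$ with $g_{\beta_*}(\bm y)>0$.
Let $\bm\chi_\beta$ be the initial window of $\bm x^{\mathrm{lin}}$.
The inner product of $\bm\chi_{\beta_*}$ with the left Perron vector of $P_{\beta_*}$ is $g_{\beta_*}(\bm y)$.
By the Perron--Frobenius theorem for primitive matrices, there are $k$ and $c>0$ such that $P_{\beta_*}^k\bm\chi_{\beta_*}\ge2c\one$.

For all late terms of the sequence, continuity gives $P_\beta^k\bm\chi_\beta\ge c\one$, and also $2\|\bar{\bm x}\|\le c$.
By~\eqref{eq:track}, the window of $\bm x$ at time $k$ is then at least $\bar{\bm x}\ge\Delta(\bxi^+-\bet)$.
Lemma~\ref{lem:ext}(b) gives convergence to $\bxi^+$.
The case $g_{\beta_*}(\bm y)<0$ is symmetric.
Hence the indicator of the convergence event $\Omega$ tends to one almost surely.

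(b) Let $\bm z^\pm(\bet)=\frac\beta\alpha(\bxi^\pm(\bet)-\bet)$.
By~\eqref{eq:wc} and~\eqref{eq:exp}, these vectors and all limit points of $\beta\bm x[k]/(\alpha\Delta)$ lie in one fixed compact set.
For fixed $(\Delta,\beta)$, \eqref{eq:track} supplies an integrable majorant, so the reverse Fatou lemma gives
\[
\limsup_k\E\Big[|\psi(\bm y)|\,\Big|\varphi\Big(\frac{\beta\bm x[k]}{\alpha\Delta}\Big)-\varphi\big(\bm z^s(H\bm y/\Delta)\big)\Big|\Big]\le C\,\E\big[|\psi(\bm y)|;\Omega^c\big]\longrightarrow0.
\]
Now apply~\eqref{eq:avg} with $J=H/\Delta$ and $\phi=\varphi\circ\bm z^\pm$.
Take for $\omega$ the product of $\psi$, the indicator of $\{s=\pm1\}$, and the density of $\bm y$.
The function $\omega$ is fixed, $\phi$ is uniformly bounded, and $J^{-1}=\Delta B^{-1}M=O(\Delta/\beta)$.
Since translation is continuous in $L^1$, the right side of~\eqref{eq:avg} tends to zero.
Summing over the two signs proves (b). \hfill$\blacksquare$

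\subsection*{Proof of Theorem~\ref{thm:shared}}
(a) Let $\bxi\in[0,1)^N$ and $h_n=\mu_n\xi_n$.
We show that $\bxi\in\mathcal R$ if and only if $\bm h$ is recurrent.

Suppose that $\mathcal S$ satisfies~\eqref{eq:forb}.
Set $\xi_n'=\xi_n-\alpha d_n(\mathcal S)/\mu_n\in(-1,0)$ on $\mathcal S$, and $\xi'_n=\xi_n$ elsewhere.
Exactly the messages sent from $\mathcal S$ decrease, each by one.
Thus $\Phi(\bxi')\ge\Phi(\bxi)$, and Lemma~\ref{lem:ext}(a) shows that $\bxi\notin\mathcal R$.

Conversely, suppose that $\bxi'\le\bxi$, $\bxi'\ne\bxi$, and $\Phi(\bxi')=\Phi(\bxi)$.
Put $k_n=-\lfloor\xi'_n\rfloor\ge0$.
Then $\mu_n\xi_n'=h_n-\alpha\sum_{m\sim n}k_m$, so $\bar k=\max_nk_n\ge1$.
On $\mathcal S=\{n:k_n=\bar k\}$, we have $\xi'_n<1-\bar k$.
Therefore,
\[
h_n<\alpha\sum_{m\sim n}k_m-\mu_n(\bar k-1)\le\alpha\sum_{m\sim n}(k_m-\bar k+1)\le\alpha d_n(\mathcal S),
\]
and $\bm h$ is not recurrent.

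Since $\bm f$ is periodic and equals $A(\frac12\one-\bxi)$ on $[0,1)^N$, Lemma~\ref{lem:ext}(c) gives the law of $\bm Z^-$.
The reflection rule gives that of $\bm Z^+$.

\emph{Burning procedure:} We use a weighted form of the exploration in~\cite{majumdar,kassel}.
Give every link weight $\alpha$, and join a sink to each agent $n$ by an edge of weight $\beta_n$.
Initially, only the sink is burnt.
While there is an untested edge from a burnt vertex to an unburnt agent $n$, choose one by a deterministic rule and test it.
If $h_n$ is at least the total weight of the \emph{other} untested edges at $n$, accept the edge and burn $n$.
Otherwise, reject the edge.

For an unburnt agent, $h_n$ is always smaller than the total weight of its untested edges.
Hence, if the procedure stops with a nonempty unburnt set, that set satisfies~\eqref{eq:forb}.
Conversely, no member of a set satisfying~\eqref{eq:forb} can be the first of that set to burn.
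Thus all agents burn exactly when $\bm h$ is recurrent, and the accepted edges then form a spanning tree of the enlarged graph.

Given such a tree, accept a tested edge exactly when it belongs to the tree.
This burns every agent and accepts the whole tree.
The vectors $\bm h$ that produce these answers form a box.
Its $n$th side is $[a_n,a_n+c_n)$, where $c_n$ is the weight of the edge that burns $n$, and $a_n$ is the weight of the other untested edges at $n$ at that time.
Identify the tree with the rooted forest whose roots are joined to the sink.
For uniform recurrent $\bm h$ and any rule, the forest therefore has the law of $\mathcal F$, and $\bm h$ is conditionally uniform on its box.

(b) We adapt the argument of~\cite{priezzhev}.
Fix $m$, and test an edge that could burn $m$ only when no other edge is available.
Let $\mathcal D\ni m$ be the unburnt set at the first such time.
This set does not depend on $h_m$.
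All edges from burnt vertices to $\mathcal D\setminus\{m\}$ have been rejected.
Hence, for recurrent $\bm h$, $\mathcal D$ is exactly the set of agents whose forest path contains $m$.

Agent~$m$ burns if and only if $h_m\ge\alpha d_m(\mathcal D)$.
Once it burns, the fate of the remaining agents does not depend on $h_m$.
Given the other heights, $h_m$ is therefore uniform on $[\alpha d_m(\mathcal D),\mu_m)$.
Thus $\E t_m-\frac12=\alpha\,\E d_m(\mathcal D)/(2\mu_m)=\rho_m/2$, and (b) follows from (a) and~\eqref{eq:Z}.

(c) Test the sink edges first and then the links, using a fixed order.
With probability $1-O(\beta)$, the forest has one root.
Given this root, it is a uniform spanning tree $\mathcal T$ of $\mathcal G$.
Let $r_n$ be the number of links rejected before they could burn $n$.
At the root, $d_nt_n=d_n+O(\beta)$.
At every other agent, the box description gives
\[
d_nt_n=d_n-r_n-1+U_n+O(\beta),
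\]
with uniform variables independent of each other and of the forest.
By~\eqref{eq:exp}, every coordinate of $\beta GA(\bm t-\frac12\one)$ equals
\[
\sum_nd_n(t_n-\tfrac12)+O(\beta)=X+\sum_{n\ne\mathrm{root}}U_n+O(\beta),
\]
where $X=|\mathcal E|-\sum_nr_n-(N-1)$ is the number of untested links.

To find the law of $X$, fix the root and a connected spanning subgraph $\mathcal C$.
Run the procedure, accepting exactly the tested links that lie in $\mathcal C$.
The result is $\mathcal T$ if and only if $\mathcal C$ consists of $\mathcal T$ and a subset of the links untested for $\mathcal T$.
Therefore, for every root,
\[
\sum_{\mathcal T}z^{X(\mathcal T)}=\sum_{\mathcal C}(z-1)^{|\mathcal C|-N+1}=T_{\mathcal G}(1,z).
\]
This proves~\eqref{eq:Yshared}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:stagger}}
(a) Let $K(\bet)$ be the number of distinct values of $\xi_n$ among the equilibria.
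By~\eqref{eq:eq}, these values differ by integer multiples of $\alpha\delta_n/\mu_n$.
Hence $K$ is bounded and periodic, and
\begin{equation}
\xi_n^+-\xi_n^-\ge(K-1)\,\alpha\delta_n/\mu_n.
\label{eq:K}
\end{equation}

Fix $\bet$.
For $t\in\mathbb R$, set $\xi_n=t$ and let the other coordinates be the least solution of the other $N-1$ equilibrium equations.
This solution exists by the argument of Lemma~\ref{lem:ext}(a).
The resulting vector satisfies $\Phi(\bxi)=M\bet+F(t)\bm e_n$ for a scalar $F(t)$.
It is thus an equilibrium at $\bet+F(t)G\bm e_n$, so
\[
|t-\eta_n-G_{nn}F(t)|\le C:=\bar x_n/\Delta.
\]
The other coordinates depend on $t$ only through the messages of Agent~$n$.
Therefore, $F$ is affine with slope $\mu_n$ between consecutive thresholds.
Distinct solutions of $F(t)=a$ are distinct equilibrium values of $\xi_n$ at $\bet+aG\bm e_n$.
Changing variables on each affine piece gives
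\[
\int_{-R}^RK(\bet+aG\bm e_n)\,da\ge\mu_n\,\mathrm{Leb}\{t:|F(t)|\le R\}\ge2\mu_n(RG_{nn}-C).
\]
The average of the left side over uniform $\bet$ is $2R\,\E K$.
Letting $R\to\infty$ yields $\E K\ge\mu_nG_{nn}$.
With~\eqref{eq:K}, this proves~\eqref{eq:lower}.

(b) Write $d_m\xi_m=z_m+t_m$ with $z_m\in\mathbb Z$ and $t_m\in[0,1)$, and let $\kappa_m=\alpha d_m/\mu_m<1$.
Each unit decrease of $z_m$ lowers exactly one outgoing message of $m$ by one.
The receivers follow a cyclic order, as in a rotor-router~\cite{rotor}.
If $t_m\ge\kappa_m$, call $m$ a root.
Otherwise, draw an arrow from $m$ to the neighbor whose link has the threshold $z_m/d_m$.
We claim that $\bxi$ is a least solution if and only if the arrows contain no directed cycle.

If there is a cycle, lower $\xi_m$ by $\alpha/\mu_m$ for each $m$ on it.
Each of these $z_m$ decreases by one, so exactly the messages along the cycle decrease by one.
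The value of $\Phi$ is unchanged, and $\bxi$ is not least.

Conversely, let $\bxi'\le\bxi$ be a different vector with the same value of $\Phi$.
Let $i_m$ and $o_m$ be the total decreases of the messages into and out of $m$.
These are nonnegative integers with equal sums.
Since $\xi_m-\xi'_m=\alpha i_m/\mu_m$,
\[
o_m=z_m-z_m'=\lceil\kappa_mi_m-t_m\rceil\le i_m.
\]
Hence $o_m=i_m$ for all $m$.
On the nonempty set $\mathcal S=\{m:i_m\ge1\}$, this equality implies $t_m<1-(1-\kappa_m)i_m\le\kappa_m$.
Every $m\in\mathcal S$ therefore has an arrow.
The message along this arrow has decreased, so the arrow ends in $\mathcal S$.
Thus $\mathcal S$ contains a cycle, which proves the claim.

For uniform $\bxi\in[0,1)^N$, the agents are independent.
Agent~$m$ is a root with probability $\beta_m/\mu_m$ and points to a given neighbor with probability $\alpha/\mu_m$.
By Lemma~\ref{lem:ext}(c), the arrows of $\bxi^-$ therefore have the law of $\mathcal F$.
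Given the forest, the $t_m$ are independent.
They are uniform on $[\kappa_m,1)$ at roots and on $[0,\kappa_m)$ elsewhere.

The fractional parts of $\xi_m-j/d_m$, $0\le j<d_m$, sum to $t_m+(d_m-1)/2$.
Hence
\begin{equation}
-\one^\top\bm f(\bxi^-)=\sum_m(t_m-\tfrac12).
\label{eq:sumf}
\end{equation}
By~\eqref{eq:root}, $\E t_m=(\kappa_m+\beta_mG_{mm})/2$.
The mean of~\eqref{eq:sumf} is therefore $\frac12\sum_m\beta_m(G_{mm}-1/\mu_m)$.
Reflected offsets are again staggered modulo one, so $\one^\top\bm f(\bxi^+)$ has the same law as~\eqref{eq:sumf}.
Since $\beta\bm w^\top G=\one^\top$, we obtain
\[
\sum_m\beta_m\Lambda_m=\frac\alpha2\sum_m\beta_m\Big(G_{mm}-\frac1{\mu_m}\Big).
\]
A positive combination of the inequalities~\eqref{eq:lower} is thus an equality, so each of them is an equality.

(c) By~\eqref{eq:exp}, $\bm Z^\pm=\one\one^\top\bm f(\bxi^\pm)+O(\beta)$.
As $\beta\to0$, $\kappa_m\to1$, and the forest has one root with probability tending to one.
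In the limit, this root contributes $\frac12$ to~\eqref{eq:sumf}.
The other agents contribute independent centered uniform variables. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:gain}}
\emph{Removing the fusion error:} The Gaussian vector $\bm y-\pB\one$ is uncorrelated with $\pB$ and hence independent of it.
Condition on this vector, and regard $\hat p_n[k]$ as a function of $t=\pB$.
This function is nondecreasing, and it increases by $\Delta$ when $t$ does.
Thus $\hat p_n[k]-t$ is $\Delta$-periodic and differs from a constant by at most $\Delta$.

Let $\omega(t)$ be $t-p^\star$ times the density of $\pB$.
It has zero integral and an integrable derivative.
Hence~\eqref{eq:avg} with $d=1$ gives $\E[(\pB-p^\star)(\hat p_n[k]-\pB)]=O(\Delta^2)$, uniformly in $k$ and $\beta$.
Consequently,
\begin{equation}
V(\beta,\Delta)=\max_n\limsup_k\E(\hat p_n[k]-\pB)^2+O(\Delta^2).
\label{eq:V}
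\end{equation}

(a) Put $\gamma=\beta^2/(\alpha^2\Delta)$. By~\eqref{eq:exp},
\[
\frac{\hat p_n[k]-\pB}{\sqrt\Delta}=\sqrt\gamma\,\big(\zeta_n+O(\beta\|\bm v\|)\big)+\frac1{\sqrt\gamma}\,\frac{\beta x_n[k]}{\alpha\Delta}.
\]
Expand the square, and apply Theorem~\ref{thm:select}(b) with $\psi=1$ and $\psi=\zeta_n$.
The vectors $\bm Z^\pm$ are uniformly bounded, so Theorems~\ref{thm:shared}(c) and~\ref{thm:stagger}(c) give the limits of their moments.
With~\eqref{eq:V}, this yields $V/\Delta=\Psi(\gamma)+o(\gamma+1/\gamma)$.

With $Y$ independent of $\bm y$,
\[
\Psi(\gamma)=\max_n\E\big(\sqrt\gamma\,\zeta_n+sY/\sqrt\gamma\big)^2\ge\mathrm{Var}(Y)/\gamma>0.
\]
Since also $\max_n\E\zeta_n^2>0$, we have $\Psi(\gamma)\ge c(\gamma+1/\gamma)$ for some $c>0$.
Moreover, $\Psi$ is strictly convex.
This proves (a).

\emph{Very small gains:} Let the quantizer be shared, and put $p_\nu=\bm\nu(0)^\top\bm y$.
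Consider the lossless recursion with $\beta=0$ and history $\bm y$.
Since $P_0$ is primitive and stochastic, its window at time $k$ is within $C\lambda^k\|\bm v\|$ of $p_\nu$, for fixed $C$ and $\lambda\in(0,1)$.
Its values remain within $2\|\bm v\|$ of every measurement.
Subtracting it from~\eqref{eq:est} shows that the largest difference between the two trajectories grows by at most $\Delta+2\beta\|\bm v\|$ per step.
Therefore, the window of $\hat{\bm p}$ at time $k$ is within
\[
R_k=C\lambda^k\|\bm v\|+k(\Delta+2\beta\|\bm v\|)
\]
of $p_\nu$. We claim that
\begin{equation}
2\|\bm v\|+R_k+\Delta\le\frac{\alpha\Delta}{4\beta}
\quad\Longrightarrow\quad
\sup_{j\ge k}\|\hat{\bm p}[j]-p_\nu\one\|\le R_k+\Delta.
\label{eq:freeze}
\end{equation}
Choose $a\in\Delta(\mathbb Z+\frac14)$ with $p_\nu-R_k-\Delta<a\le p_\nu-R_k$.
If the window is at least $a$, then every message is at least $a+\Delta/4$.
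The next value of Agent~$n$ is then at least $a+\alpha d_n\Delta/4+\beta_n(y_n-a)$.
This is at least $a$ under the hypothesis of~\eqref{eq:freeze}.
A level in $\Delta(\mathbb Z+\frac34)$ gives the upper bound in the same way, and the claim follows by induction.

(b) By (a), the choice $\beta=\alpha\sqrt{\gamma_*\Delta}$ gives $V=(\Psi(\gamma_*)+o(1))\Delta$.
Consider any sequence with $\Delta\to0$ and $V\le C'\Delta$.
We show that it satisfies the hypotheses of (a).

Suppose that $\beta\to\beta_*>0$ along a subsequence.
Then $\bar{\bm x}\to\bm0$, and~\eqref{eq:V} gives $V\to\max_n\E([H\bm y]_n-\pB)^2$, with $H$ evaluated at $\beta_*$.
This limit is positive because $H$ is invertible, which is a contradiction.

Suppose instead that $\Delta/\beta\ge c>0$ along a subsequence, and fix $\bm v$ with $\|\bm v\|<\alpha c/8$.
Apply~\eqref{eq:freeze} with a large fixed $k$, let $\Delta\to0$, and then let $k\to\infty$.
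It follows that $\limsup_j\|\hat{\bm p}[j]-p_\nu\one\|\to0$.
Since $p_\nu-\pB=g_0$, two applications of Fatou's lemma in~\eqref{eq:V} give
\[
\liminf V\ge\E\big[g_0^2;\ \|\bm v\|<\alpha c/8\big]>0,
\]
which is again a contradiction.

Thus $\beta\to0$ and $\Delta/\beta\to0$.
Both assertions now follow from (a), because $\Psi$ is continuous, diverges at $0$ and $\infty$, and has a unique minimizer.

(c) Here $p_\nu=\pB$.
Take $\beta=\Delta^2$ and $k=\lceil2\log\Delta/\log\lambda\rceil$.
On the event $\|\bm v\|\le\Delta^{-1/2}$, we have $R_k=O(\Delta\log(1/\Delta))$, and the hypothesis of~\eqref{eq:freeze} holds for small $\Delta$.
Outside this event, \eqref{eq:track} gives $|\hat p_n[j]-\pB|\le4\|\bm v\|+O(1/\Delta)$ for all $j$.
By the Gaussian tail bound, the contribution of the complement to~\eqref{eq:V} is smaller than every power of $\Delta$.
Hence $V(\Delta^2,\Delta)=O(\Delta^2\log^2(1/\Delta))$. \hfill$\blacksquare$

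\end{document}
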